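# Separable Least Squares Problems Without Spurious Local Minima: The Weighted Real and the Holomorphic Cases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $s$ data vectors $Y=[y_1,\dots,y_s]$ sharing $k$ nonlinear parameters $\alpha$, we consider the variable projection functional
$$r_2(\alpha)=\|Y-\Phi(\alpha)\Phi^+(\alpha)Y\|^2 ,$$
and ask for which models $\Phi$ every local minimizer is global, whatever the data. We assume that $\Phi$ is analytic, and that $\Phi$ and the derivative of its projector have constant rank.

For real models, with $s\ge k+1$ and arbitrary positive weights on the observations, it is shown that this happens if and only if the model is an open part of a direct sum of low-rank approximation models with some columns prescribed. This is a converse to the Eckart–Young theorem. For holomorphic models without weights, and $s\ge\sqrt2\,(k+1)$, it happens if and only if the column spaces form a totally geodesic family.

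In both cases the criterion is one identity in $\Phi^+$ and the first two derivatives of $\Phi$. When it holds, the best fit from the completed family is given by singular value or eigenvalue decompositions. When it fails, every open set of parameters contains a spurious local minimizer for suitable data (and, in the real case, weights).

## 1. Introduction

Many models fitted to experimental data depend linearly on some of their parameters. Golub and Pereyra [11] showed that these parameters can be eliminated without changing the global minimum, and differentiated the resulting functional. The algorithms built on their formulas are local, however. It is therefore important to know, before the data are seen, whether a local minimizer can be trusted.

The known results are mainly of two kinds. Those of the first kind describe a neighborhood of the solution, through rates of convergence (Ruhe and Wedin [19]) or regions of convexity (Michelena, Ferreira Da Costa and Picheral [16]; Kalra, Ferreira Da Costa and Lee [14]). Those of the second kind concern a column space which is entirely free. The problem is then solved by a singular value decomposition [7, 8], also when some columns are prescribed [9], and its local minimizers are global (cf. [1]). Dus [6] uses this geometry to study variable projection for neural networks. Here we determine which other models share the property.

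Let $\Phi(\alpha)$ be an $m\times n$ matrix function on a connected open set $\Omega$. In the *real case*, $\Omega\subset\mathbb R^k$ and all matrices are real. In the *holomorphic case*, $\Omega\subset\mathbb C^k$ and $\Phi$ and the data are complex. Given an $m\times s$ matrix $Y$ and a positive diagonal matrix $W$ of weights, we minimize
$$r(A,\alpha)=\|W^{1/2}(Y-\Phi(\alpha)A)\|^2 . \tag{1.1}$$
This is the problem of [11] with several data vectors, as in Golub and LeVeque [10].

We use the Frobenius norm and the real scalar product $\operatorname{Re}\operatorname{tr}X^*X'$. We write $\Phi^+$ for the pseudoinverse, $\mathbf D$ for the Fréchet derivative, $L(\alpha)$ for the column space of $\Phi(\alpha)$, $P=P_\Phi=\Phi\Phi^+$, and $P^\perp=I-P$. Elimination of $A$ gives
$$r_2(\alpha)=\|P^\perp_{W^{1/2}\Phi(\alpha)}W^{1/2}Y\|^2 . \tag{1.2}$$
A local minimizer of $r_2$ is *spurious* if it is not a global minimizer in $\Omega$. We make two hypotheses.

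**H-1.** $\Phi$ is real analytic, or holomorphic, and has constant rank $q$ in $\Omega$.

**H-2.** $\mathbf DP_\Phi$, as a real linear map, has constant rank $d$ in $\Omega$.

For an analytic model both ranks are constant on an open dense set, and neither depends on $W$. Hypothesis H-2 allows redundant parameters. It excludes minimizers created merely by a folded parametrization.

Since $r_2$ is an affine function of the projector, our question is related to the two-piece property of Banchoff [2] and to the theory of tight and taut immersions [4]. Kuiper's dimension argument [15] excludes models whose projectors span an affine space of dimension greater than $d(d+3)/2$, but it does not decide the remaining cases. From that theory we borrow the idea that degenerate maxima lie on spheres (Pinkall [18]); Lemma 4.1 is a local version of it. The main work is to show that, in a family of projectors, either holomorphy or the freedom to change weights forces the whole family to be totally geodesic. The resulting classifications appear to be new.

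Section 2 states the results, and Section 3 reduces the number of data vectors. The proofs are in Section 4. Section 5 gives a test and a direct solution, and Section 6 gives examples and the limits of the theory.

## 2. A class of separable problems whose local minimizers are global

Partition the observations into groups $I_1,\dots,I_p$. For each group choose subspaces $\mathcal A_j\subset\mathcal B_j\subset\mathbb R^{I_j}$ and an integer $q_j$ between their dimensions. Let
$$\mathcal M=\{L_1\oplus\dots\oplus L_p:\ \mathcal A_j\subset L_j\subset\mathcal B_j,\ \dim L_j=q_j\}. \tag{2.1}$$
This is a manifold of dimension $\sum_j(q_j-\dim\mathcal A_j)(\dim\mathcal B_j-q_j)$. A real model is of *Eckart–Young type* if all $L(\alpha)$ lie in one such family, with $\dim\mathcal M=d$. In each group, then, the basis functions spanning $\mathcal A_j$ are prescribed and the others are free within $\mathcal B_j$. Linear models correspond to $\mathcal A_j=\mathcal B_j$.

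For a direction $v$ in parameter space, define
$$B(v)=P^\perp\,\mathbf D\Phi[v]\,\Phi^+,\qquad N(v)=P^\perp\big(\mathbf D^2\Phi[v,v]-2\,\mathbf D\Phi[v]\,\Phi^+\mathbf D\Phi[v]\big)\Phi^+ . \tag{2.2}$$
Let $T=T(\alpha)$ be the linear space of all $B(v)$. Our criterion is
$$N(v)\in T(\alpha)\quad\text{for all }\alpha\in\Omega\text{ and all }v. \tag{2.3}$$

**Theorem 2.1.** *Let $\Phi$ be real and satisfy H-1 and H-2, and let $s\ge k+1$. The following are equivalent.*

(a) *For all $Y\in\mathbb R^{m\times s}$ and all positive diagonal $W$, the functional $r_2$ has no spurious local minimizer.*

(b) *$W^{1/2}\Phi$ satisfies (2.3) for every positive diagonal $W$.*

(c) *The model is of Eckart–Young type.*

Suppose, in particular, that the spaces $L(\alpha)$ span $\mathbb R^m$, have no nonzero vector in common, and do not all split along one nontrivial partition of the observations. Then (a) holds if and only if $d=q(m-q)$. Thus the column space must be entirely free, and at least $q(m-q)$ nonlinear parameters are needed.

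**Theorem 2.2.** *Let $\Phi$ be holomorphic and satisfy H-1 and H-2. Let $W=I$ and $s\ge\lfloor\sqrt{(k+1)(2k+1)}\rfloor$. The following are equivalent.*

(a) *For all $Y\in\mathbb C^{m\times s}$, the functional $r_2$ has no spurious local minimizer.*

(b) *$\Phi$ satisfies (2.3).*

(c) *The spaces $L(\alpha)$ form an open part of a connected, complete, totally geodesic complex submanifold $\mathcal M$ of the Grassmannian.*

The families in (c) are Hermitian symmetric spaces. They are known, by duality, from the classification of Satake [20] and Ihara [13], which we shall not need.

In both theorems, (c) implies (a) for every $s$. Also, by analyticity, if (b) fails in $\Omega$ then it fails in every open subset. Each such subset therefore contains a spurious minimizer for suitable data and, in the real case, weights.

For one data vector we have the following complement. A related statement, under a growth condition at infinity, is due to Demidenko [5].

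**Theorem 2.3.** *Let $\Phi$ be real and satisfy H-1, and let $s=1$. If the spaces $L(\alpha)$ together span more than $q+k$ dimensions, then $r_2$ has a spurious local minimizer for some data vector and some positive weights.*

The proofs are given at the end of Section 4, after the necessary formulas. The case $d=0$ is trivial, and we assume $d\ge1$.

## 3. Algorithmia I. Reduction of the number of data vectors

Fix $W$ and absorb $W^{1/2}$ into $\Phi$ and $Y$. By H-2, $P$ maps a small neighborhood of any parameter point submersively onto a $d$-dimensional submanifold $Z$ of the Hermitian (in the real case, symmetric) matrices. We call $Z$ a *piece* of the model. With $f_H(P)=\operatorname{tr}HP$ we have
$$r_2=\operatorname{tr}H-f_H(P),\qquad H=YY^* .$$
We say that $Z$ has *property* (G) if, for every Hermitian $H$, each critical point of $f_H|_Z$ with negative definite Hessian is a global maximizer on $Z$.

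**Lemma 3.1.** *Condition (a) of Theorem 2.1 implies (G) for every piece and every $W$. Condition (a) of Theorem 2.2 implies (G) for every piece.*

*Proof.* We use the rank reduction of Barvinok [3] and Pataki [17]. Let $P$ be a nondegenerate local maximizer, and let $f_H(P')>f_H(P)$ with $P'\in Z$. Adding a multiple of $I$, we may assume $H$ positive semidefinite.

In fixed coordinates on $Z$, consider the gradient and Hessian of $f_H$ at $P$, and the difference $f_H(P')-f_H(P)$. These are
$$\ell=d+\tfrac12d(d+1)+1=\tfrac12(d+1)(d+2)$$
real linear functionals of $H$. Among semidefinite matrices giving them the same values, take one of least rank $\rho$, and write it as $YY^*$ with $\rho$ columns.

If the space of Hermitian $\rho\times\rho$ matrices had dimension greater than $\ell$, all the functionals would vanish on some $Y\Delta Y^*\neq0$. For a suitable real $t$, the matrix $Y(I+t\Delta)Y^*$ would then be semidefinite of smaller rank.

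In the real case it follows that $\rho(\rho+1)/2\le\ell$, so $\rho\le d+1\le k+1$. In the holomorphic case $d\le2k$, so $\rho^2\le(k+1)(2k+1)$. Padding $Y$ with zero columns, we obtain data with a spurious minimizer. ∎

Since the maximizer is nondegenerate on $Z$, the spurious minimizer persists for all nearby data.

## 4. Higher derivatives of projectors, circles, and degenerate maxima

Along a curve $\alpha(t)$, the formula of [11] for the derivative of the projector reads
$$\dot P=B+B^*,\qquad B=B(\dot\alpha).$$
We identify the tangent space of a piece with $T$ in this way. Differentiating $P^\perp\Phi=0$ and $P^2=P$ twice gives
$$\ddot P=N+N^*+2(BB^*-B^*B),\qquad N=P^\perp\ddot PP=N(\dot\alpha)+B(\ddot\alpha). \tag{4.1}$$

Let $C(B)$ be the component of $N$ orthogonal to $T$. The matrix $N+N^*$ is the part of $\ddot P$ tangent to the Grassmannian. Hence $C+C^*$ is the second fundamental form of $Z$ in the Grassmannian, and depends only on $P$ and $B$. Condition (2.3) says that $C\equiv0$, that is, that every piece is totally geodesic.

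If $H$ is normal to $Z$ at $P$, the Hessian of $f_H$ there is
$$Q_H(B)=2\operatorname{tr}H(BB^*-B^*B)+2\operatorname{Re}\operatorname{tr}HC(B). \tag{4.2}$$
In the holomorphic case, (2.2) shows that $T$ is a complex space and that
$$C(\zeta B)=\zeta^2C(B),\qquad\zeta\in\mathbb C. \tag{4.3}$$

We shall often use a standard perturbation fact. Let $F(t)$ and $M(t)>0$ be smooth Hermitian forms, and let $\lambda(t)$ be an eigenvalue of $F$ relative to $M$ with constant multiplicity. Then $\lambda$ and its eigenspace are smooth, and
$$\dot F-\lambda\dot M=\dot\lambda M\quad\text{as forms on the eigenspace.} \tag{4.4}$$
The identity follows by differentiating $(F-\lambda M)x=0$ and pairing with an eigenvector.

The first lemma concerns any submanifold $Z$ of a Euclidean space $\mathcal E$. Put $f_h=\langle h,\cdot\rangle|_Z$. A *pair* $(z,h)$ consists of a point $z\in Z$ and a normal vector $h$ at $z$. The pairs form a manifold of dimension $\dim\mathcal E$. Let $Q_h$ be the Hessian of $f_h$ at $z$.

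Suppose that $e(z)$ is a smooth normal field with $Q_e$ negative definite. Let $\lambda(z,h)$ be the largest eigenvalue of $Q_h$ relative to $-Q_e$, and $E(z,h)$ its eigenspace. A pair is *regular* if $\dim E$ is constant near it. By semicontinuity, regular pairs form an open dense set. Replacing $h$ by $h+te$ lowers $\lambda$ by $t$, and changes neither $E$ nor regularity. We can therefore normalize $\lambda=0$.

**Lemma 4.1.** *Let $(z,h)$ be regular, with $\lambda=0$ and $\dim E=\mu$. Suppose that for all $h'$ near $h$, every nondegenerate local maximizer of $f_{h'}$ is global. Then $z$ lies on a connected $\mu$-dimensional submanifold $\Sigma\subset Z$ contained in an affine space of dimension $\mu+1$. At each $z'\in\Sigma$, the vector $h$ is normal to $Z$, $\lambda(z',h)=0$, and the tangent space of $\Sigma$ is $E(z',h)$.*

*Proof.* Near $(z,h)$, the pairs with $\lambda=0$ form a smooth hypersurface $\mathcal H$. Let $(z',h')\in\mathcal H$. For small $\varepsilon>0$, the point $z'$ is a nondegenerate local maximizer for $h'+\varepsilon e(z')$, hence a global one. Letting $\varepsilon\to0$, we see that $z'$ maximizes $f_{h'}$.

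For $v\in E(z',h')=\ker Q_{h'}$, the first two derivatives of $f_{h'}$ in the direction $v$ vanish, in local coordinates. At a maximum this forces
$$\partial_v^3f_{h'}(z')=0. \tag{4.5}$$

Consider the map $\gamma(z',h')=h'$ on pairs. The tangent vectors $(v,\dot h)$ to the manifold of pairs are characterized by
$$Q_{h'}(v,u)+\langle\dot h,u\rangle=0\quad\text{for all }u\text{ tangent to }Z.$$
At a point of $\mathcal H$, therefore, the kernel of $\mathbf D\gamma$ is $E\times\{0\}$, and its range is orthogonal to $E$. By (4.4), the derivative of $\lambda$ along a nonzero $(v,0)$ in this kernel is a multiple of $\partial_v^3f_{h'}$. It vanishes by (4.5).

Thus the kernel is tangent to $\mathcal H$, and $\gamma|_{\mathcal H}$ has constant rank $\dim\mathcal E-1-\mu$. By the rank theorem, its local image is a submanifold of this dimension. Its local fiber over $h$ is $\Sigma\times\{h\}$, where $\Sigma$ is connected and has tangent spaces $E(z',h)$.

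All these tangent spaces are orthogonal to the tangent space of the image at $h$. They therefore lie in one fixed space of dimension $\mu+1$. ∎

We return to a piece of the model and take $e(P)=P$, so that $Q_e(B)=-2\|B\|^2$. For $B\in T$, let $\sigma_1,\sigma_2,\dots$ be its distinct nonzero singular values. Let $\mathcal L_j\subset\operatorname{range}P$ be the corresponding eigenspaces of $B^*B$. Operators on $\mathcal L_j$ are extended by zero.

**Lemma 4.2.** *Let $Z$ have property (G). Let $(P,H)$ be regular with $\lambda=0$, and let $B\in E(P,H)$, $\|B\|=1$. Then $\Sigma$ contains a circular arc $P(t)$ with $P(0)=P$, $\dot P(0)=B+B^*$, and $\dot P(t)^2$ constant. For some $\tau>0$, the matrix $N$ of this arc at $t=0$ is*
$$N=B\sum_jJ_j,\qquad J_j^*=-J_j,\qquad J_j^*J_j=(\tau^2-4\sigma_j^2)I\ \text{ on }\mathcal L_j, \tag{4.6}$$
*where $J_j$ is an operator on $\mathcal L_j$.*

*Proof.* All projectors of rank $q$ have the same norm. By Lemma 4.1, $\Sigma$ is therefore an open part of a round sphere. Take the great circle with the given velocity, and let $\tau$ be its angular speed, so that $P^{(3)}=-\tau^2\dot P$. The third and fourth derivatives of $P^2=P$, combined with the first two, give
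$$\dot P\ddot P+\ddot P\dot P=0,\qquad\ddot P^2=\tau^2\dot P^2. \tag{4.7}$$

The first relation shows that $\dot P^2=B^*B+BB^*$ is constant. This matrix commutes with $P$, $\dot P$ and $\ddot P$. Hence $N$ maps $\mathcal L_j$ into $B\mathcal L_j$. By the second relation, $N$ vanishes on $\ker\dot P$. It follows that $N=B\sum J_j$.

Compressing (4.7) to the range of $P$, and using (4.1), we obtain
$$B^*N+N^*B=0,\qquad4(B^*B)^2+N^*N=\tau^2B^*B.$$
These are the assertions about $J_j$. ∎

Every Hermitian $S$ with $S=PSP$ is normal to $Z$ at $P$, and $Q_S(B)=-2\operatorname{tr}SB^*B$. At a regular pair, (4.4) gives
$$\frac{d}{dt}\lambda(P,H+tS)\Big|_{t=0}=-\operatorname{tr}SB^*B\qquad\text{for every unit }B\in E(P,H). \tag{4.8}$$
Thus $\Gamma=B^*B$ is the same for all unit $B\in E$, and is a smooth function of the regular pair. We call the pair *generic* if, in addition, the multiplicities of the eigenvalues of $\Gamma$ are constant near it. Generic pairs again form an open dense set.

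**Lemma 4.3.** *Let $(P,H)$ be generic and $B\in E(P,H)$, $\|B\|=1$. For every $B'\in T$, the compression of $B^*B'+B'^*B$ to each $\mathcal L_j$ is a multiple of the identity. In the holomorphic case the same holds for $B^*B'$.*

*Proof.* Normalize $\lambda=0$. Let $S$ be a Hermitian operator on $\mathcal L_j$ with trace zero, and consider the pairs $(P,H+tS)$. By (4.8), $\dot\lambda(t)=-\operatorname{tr}S\Gamma(t)$. The compression of $\Gamma(0)$ to $\mathcal L_j$ is scalar, and by (4.4) so is that of $\dot\Gamma(0)$. Hence $\lambda(t)=O(t^3)$.

Since $B\in\ker Q_H$ and $Q_S(B)=0$, for every real $c$ we have
$$Q_{H+tS}(B+tcB')=t^2\big(c^2Q_H(B')+2c\,Q_S(B,B')\big)+O(t^3).$$
The left side is at most $2\lambda(t)\|B+tcB'\|^2$. The coefficient of $t^2$ is thus nonpositive for all $c$, which forces
$$Q_S(B,B')=-2\operatorname{Re}\operatorname{tr}SB^*B'=0.$$
This proves the first assertion. For the second, apply it also to $iB'$. ∎

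**Theorem 4.4.** (i) *In the holomorphic case, property (G) implies $C\equiv0$.*

(ii) *In the real case, fix a piece and let $Z_W$ be the corresponding piece of $W^{1/2}\Phi$. If every $Z_W$ has property (G), then $C\equiv0$ on every $Z_W$.*

*Proof.* In case (ii) we work with triples $(W,P,H)$. A triple is generic if $\dim E$ and the multiplicities of $\Gamma$ are constant for all nearby triples. These form an open dense set.

*Reduction to generic pairs.* It suffices to prove
$$C(B)=0\quad\text{for every unit }B\in E,\text{ at each generic pair or triple.} \tag{4.9}$$
Indeed, by density and compactness, (4.9) implies that every space $E(P,H)$ contains a unit $B$ with $C(B)=0$. Given $B_0\in T$, apply this to the normal vector $H=C(B_0)+C(B_0)^*$. By (4.2),
$$Q_H(B)=2\operatorname{Re}\operatorname{tr}C(B_0)^*C(B).$$
Hence $\lambda(P,H)=0$, and $2\|C(B_0)\|^2=Q_H(B_0)\le0$.

We now prove (4.9), with $\lambda=0$.

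*Case (i).* Write $C=C(B)$. Let $H_\theta$ be the Hermitian matrix obtained from $H$ by multiplying the block $P^\perp HP$ by $e^{2i\theta}$ and its adjoint by $e^{-2i\theta}$. It is normal to $Z$, because $T$ is complex. By (4.2) and (4.3),
$$Q_{H_\theta}(e^{i\theta}B')=Q_H(B')\qquad(B'\in T).$$
For small $\theta$, the pair $(P,H_\theta)$ is thus regular with $\lambda=0$, and $e^{i\theta}B\in E(P,H_\theta)$. Lemma 4.2 and (4.3) give $\tau(\theta)$ and $J_j(\theta)$ such that
$$B\sum_jJ_j(\theta)-e^{i\theta}C\in T. \tag{4.10}$$

Let $C_j$ be the compression of $B^*C$ to $\mathcal L_j$. By Lemma 4.3, $\sigma_j^2J_j(\theta)-e^{i\theta}C_j$ is scalar. The traceless part of $e^{i\theta}C_j$ is therefore skew-Hermitian for all small $\theta$, and so it is zero. Consequently $J_j(\theta)$ is scalar, and by (4.6),
$$J_j(\theta)=i\varepsilon_j(\theta)\sqrt{\tau(\theta)^2-4\sigma_j^2}\;I,\qquad\varepsilon_j(\theta)=\pm1.$$

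Let $R_j$ be the component orthogonal to $T$ of the restriction of $B$ to $\mathcal L_j$. Then (4.10) yields
$$e^{i\theta}C=i\sum_j\varepsilon_j(\theta)\sqrt{\tau(\theta)^2-4\sigma_j^2}\;R_j .$$
Suppose $C\ne0$. The left side takes uncountably many values. For one fixed choice of signs, there are then uncountably many $x>\max_j4\sigma_j^2$ with
$$\sum_{j,l}\varepsilon_j\varepsilon_l\sqrt{x-4\sigma_j^2}\,\sqrt{x-4\sigma_l^2}\ \operatorname{Re}\operatorname{tr}R_j^*R_l=\|C\|^2 .$$
This is therefore an identity in $x$. The branch points $4\sigma_j^2$ are distinct, so analytic continuation around them shows that it holds for every choice of signs. Averaging over the signs gives
$$\sum_j(x-4\sigma_j^2)\|R_j\|^2=\|C\|^2\quad\text{for all }x.$$
Hence all $R_j=0$ and $C=0$, a contradiction.

*Case (ii).* We show that every $\mathcal L_j$ has dimension one. The real skew operators $J_j$ in (4.6) then vanish, so that $N=0$ and $C(B)=0$.

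Absorbing the given weights into $\Phi$, assume $W=I$. Suppose $\dim\mathcal L_j\ge2$. Fix an observation $i$, and vary the weights by $W(t)^{1/2}=g(t)=I+te_ie_i^T$, keeping $\alpha$ fixed. Extend $H$ and $B$ smoothly to generic triples and to unit vectors in their spaces $E$.

By (2.2), the extended tangent vector acts as
$$g(t)x\longmapsto P^\perp_{g(t)\Phi}\,g(t)\tilde B(t)x,\qquad x\in L(\alpha),$$
for a smooth curve $\tilde B(t)\in T$ with $\tilde B(0)=B$. Its squared singular values are the eigenvalues of the form $\|P^\perp_{g\Phi}\,g\tilde Bx\|^2$ relative to $\|gx\|^2$. The derivative of a projector has zero diagonal blocks, so the derivatives of these two forms at $t=0$ are
$$2\langle Bx,\tilde B'(0)x\rangle+2(e_i^TBx)^2\qquad\text{and}\qquad2(e_i^Tx)^2 .$$
By Lemma 4.3, $\langle Bx,\tilde B'(0)x\rangle$ is a multiple of $\|x\|^2$ on $\mathcal L_j$. Genericity and (4.4) therefore give
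$$(e_i^TBx)^2-\sigma_j^2(e_i^Tx)^2=c_i\|x\|^2,\qquad x\in\mathcal L_j .$$
Each of the two linear forms vanishes at some nonzero $x\in\mathcal L_j$. Hence $c_i\le0$ and $c_i\ge0$.

Let the columns of $U$ be an orthonormal basis of $\mathcal L_j$, and let $V=BU/\sigma_j$. We have shown that the rows of $U$ and $V$ satisfy
$$v_i=\pm u_i,\qquad i=1,\dots,m. \tag{4.11}$$
Let $\Pi=UU^T+VV^T$, the eigenprojector of $\dot P^2$ for the eigenvalue $\sigma_j^2$. By (4.11), the matrix $\Pi(2P-I)=UU^T-VV^T$ has zero diagonal.

Now move along the arc of Lemma 4.2, with $W=I$. The triples $(I,P(t),H)$ are generic for small $t$, the tangent stays in $E$, and $\Pi$ is constant. The same argument shows that $\Pi(2P(t)-I)$ has zero diagonal for all small $t$. So does
$$\Pi\dot P(0)=\sigma_j(VU^T+UV^T).$$
Thus $u_i$ is orthogonal to $v_i$ for every $i$. With (4.11) this gives $U=0$, a contradiction. ∎

For the converse we need one more formula. Let $B=P^\perp BP$, and write $B=\sum\sigma_jB_j$, where the $B_j$ are the partial isometries belonging to the distinct singular values. The geodesic from $P$ with velocity $B$ reaches, at time one, the point $P_B=e^{B-B^*}Pe^{B^*-B}$. The singular value decomposition gives
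$$P_B-P=\sum_j\Big(\sin\sigma_j\cos\sigma_j\,(B_j+B_j^*)+\sin^2\sigma_j\,(B_jB_j^*-B_j^*B_j)\Big). \tag{4.12}$$

**Lemma 4.5.** *Suppose that $BB^*B\in T$ for all $B\in T$, and that $t\mapsto f_H(P_{tB})$ has a local maximum at $t=0$ for each $B\in T$. Then $f_H(P_B)\le f_H(P)$ for all $B\in T$.*

*Proof.* Iterating $B\mapsto BB^*B$ and normalizing, we obtain in the limit the $B_j$ belonging to the largest singular value. Subtracting that term and repeating, we find that all $B_j$ lie in $T$.

Apply (4.12) to $tB_j$. The local maximum gives
$$\operatorname{tr}H(B_j+B_j^*)=0,\qquad\operatorname{tr}H(B_jB_j^*-B_j^*B_j)\le0 .$$
Now apply (4.12) to $B$. ∎

We can now prove the theorems of Section 2.

**Proof of Theorem 2.2.** Lemma 3.1 and Theorem 4.4(i) show that (a) implies (b).

We use the following standard facts [12, Ch. IV, §7]. If $T$ is the tangent space at $P$ of a totally geodesic submanifold of the Grassmannian, then $\mathfrak m=\{B-B^*:B\in T\}$ satisfies $[[\mathfrak m,\mathfrak m],\mathfrak m]\subset\mathfrak m$. The set $\mathcal M=\{P_B:B\in T\}$ is then a complete totally geodesic immersed submanifold extending the given one near $P$. It is the orbit of $P$ under the connected group with Lie algebra $\mathfrak m+[\mathfrak m,\mathfrak m]$, and it is obtained in the same way from each of its points.

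When $T$ is complex, take $X=B-B^*$ and $X'=i(B+B^*)$ in $\mathfrak m$. Then
$$[[X,X'],X']=-4(BB^*B-B^*BB^*),$$
so $BB^*B\in T$. As in Lemma 4.5, the $B_j$ lie in $T$. Hence the $\sigma_j$ in (4.12) can be reduced modulo $\pi$, and $\mathcal M$ is compact. Being a compact orbit with complex tangent spaces, it is an embedded complex submanifold.

Assume (b). Each piece is totally geodesic. Its completion $\mathcal M$ is locally constant in $\alpha$, hence constant on $\Omega$. This is (c).

Assume (c). By H-2, the map $P:\Omega\to\mathcal M$ is open. A local minimizer of $r_2$ thus gives a local maximizer of $f_H$ on $\mathcal M$. It is global by Lemma 4.5. ∎

**Proof of Theorem 2.1.** Lemma 3.1 and Theorem 4.4(ii) show that (a) implies (b).

Assume (c). Multiplication by $W^{1/2}$ takes a family (2.1) to another of the same form. Such a family is a product of Grassmannians of mutually orthogonal spaces. At each of its points it equals $\{P_B:B\in T\}$, and $T$ is closed under $B\mapsto BB^*B$. Again $P$ is an open map into the family, and Lemma 4.5 gives (a).

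It remains to show that (b) implies (c).

*The family is flat in a chart.* Permute the observations and pass to a small connected open set on which
$$L(\alpha)=\operatorname{range}\begin{bmatrix}I_q\\G(\alpha)\end{bmatrix}.$$
We may assume that each entry of $G$ vanishes either identically or nowhere, and that the values of $G$ form a $d$-dimensional submanifold. Let $\mathcal T$ be its tangent space, and write $W=\operatorname{diag}(W_1,W_2)$.

Condition (2.3) depends only on the column spaces, so we may apply it to this basis multiplied by $W^{1/2}$. Multiply (2.2) on the left by $[-G,\ I]\,W^{-1/2}$ and on the right by the weighted basis. Along every curve, (b) becomes
$$\ddot G-2\dot GK_W\dot G\in\mathcal T,\qquad K_W=(W_1+G^TW_2G)^{-1}G^TW_2. \tag{4.13}$$
Letting $W_2\to0$ gives $\ddot G\in\mathcal T$. Hence the values of $G$ form an open part of an affine space $G_0+\mathcal T$, where $G_0$ is one of these values. Moreover,
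$$XK_WX\in\mathcal T\quad\text{for all }X\in\mathcal T\text{ and all }W. \tag{4.14}$$

*The groups of observations.* Form the bipartite graph joining column $a$ to row $b$ when $(G_0)_{ba}\ne0$. Its vertices are the $m$ observations. Let $I_1,\dots,I_p$ be its components. Then $G_0$ and all $X\in\mathcal T$ are block diagonal for this partition.

For small $W_2$, and with $D=W_1^{-1}$, we have at $G_0$
$$K_W=\sum_{l\ge0}(-DG_0^TW_2G_0)^l\,DG_0^TW_2 .$$
This is a power series in the diagonal entries of $D$ and $W_2$. By (4.14), each of its matrix coefficients $K$ satisfies $XKX\in\mathcal T$.

The $(a,b)$ entry of the series is a sum over walks from column $a$ to row $b$. The monomial of a walk records the vertices visited, with multiplicity. If $a$ and $b$ lie in the same component, take a shortest path between them. It has no chords. It is therefore the only walk from a column to a row which visits exactly its vertices, each once. The coefficient of its monomial is thus a nonzero multiple of $e_ae_b^T$. We conclude that
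$$XKX\in\mathcal T\quad\text{for all }X\in\mathcal T\text{ and all block diagonal }K. \tag{4.15}$$

*The blocks.* Let $\sigma uv^T$ be a term in the singular value decomposition of a block of $X\in\mathcal T$. Taking $K=vu^T$ in (4.15) shows that $uv^T\in\mathcal T$. Hence $\mathcal T$ is the direct sum of its blocks $\mathcal T_j$, and each is spanned by matrices of rank one.

Let $uv^T$ and $u'v'^T$ be nonzero elements of $\mathcal T_j$. Polarizing (4.15) gives
$$(v^TKu')\,uv'^T+(v'^TKu)\,u'v^T\in\mathcal T_j$$
for every $K$ in that block. If $u$ and $u'$ are independent, we can choose $K$ so that the coefficients are $1$ and $0$. Thus $uv'^T\in\mathcal T_j$, and this is also clear if $u$ and $u'$ are dependent.

Consequently $\mathcal T_j$ consists of all matrices with column space in some $\mathcal U_j$ and row space in some $\mathcal V_j$. With $G_{0j}$ the $j$-th block of $G_0$, put
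$$\mathcal A_j=\{(x,G_{0j}x):x\perp\mathcal V_j\},\qquad\mathcal B_j=\{(x,G_{0j}x+u):x\text{ arbitrary},\ u\in\mathcal U_j\}.$$
On our open set, $L(\alpha)$ lies in the corresponding family (2.1), whose dimension is $\sum_j\dim\mathcal U_j\dim\mathcal V_j=d$. Membership in that family is expressed by linear equations in the analytic function $P(\alpha)$. It therefore holds throughout $\Omega$. ∎

**Proof of Theorem 2.3.** Near a point of maximal rank, the map $(a,\alpha)\mapsto\Phi(\alpha)a$ has as its image a connected submanifold $\mathcal X\subset\mathbb R^m$ of dimension at most $q+k$. If $\mathcal X$ were open in an affine space, then by analyticity that space would contain every $L(\alpha)$, contrary to the hypothesis. So $\mathcal X$ has somewhere a normal vector $\nu$ with a positive principal curvature.

Let $Z=\{(x,x_1^2,\dots,x_m^2):x\in\mathcal X\}$. For $h=(2Wy,-w)$, where $W=\operatorname{diag}(w)$ is positive, we have
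$$f_h=\text{const}-\|W^{1/2}(y-x)\|^2.$$
Take $e=(2x,-1,\dots,-1)$. The normal vector $(2\nu,0)$ has $\lambda>0$. Choose a regular pair near it and add $\lambda e$. We obtain a regular pair with $\lambda=0$ whose weights $w$ are positive.

Suppose that the hypothesis of Lemma 4.1 holds at this pair. Then $f_h$ is constant on $\Sigma$, so the projection of $\Sigma$ to $\mathbb R^m$ lies on an ellipsoid. It cannot be flat. It is therefore an open part of a $\mu$-dimensional ellipsoid spanning an affine space of dimension $\mu+1$. As $\Sigma$ itself spans only $\mu+1$ dimensions, each $x_i^2$ agrees on it with an affine function of $x$.

A quadratic polynomial vanishing on an open part of this ellipsoid is a multiple of its equation, whose quadratic part has rank $\mu+1\ge2$. The quadratic part of $x_i^2$ has rank at most one, so it is zero. Thus every $x_i$ is constant on $\Sigma$, which is impossible.

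Hence, for some $y$ and $W$, the weighted distance has a local minimizer $\Phi(\alpha)a$ on $\mathcal X$ which is not global. Then $(a,\alpha)$ is a local minimizer of $r$, and $a$ is optimal for $\alpha$ by convexity. With the weights absorbed, the optimal coefficients
$$\Phi^+(\alpha')y+\big(I-\Phi^+(\alpha')\Phi(\alpha')\big)a$$
tend to $a$ as $\alpha'\to\alpha$, by H-1. So $\alpha$ is a spurious local minimizer of $r_2$. ∎

## 5. Algorithmia II. The a priori test and the direct solution

Condition (2.3) can be checked by linear least squares techniques.

a) Choose $\alpha$ at random from a distribution with a density. In the real case, choose $W$ in the same way and replace $\Phi$ by $W^{1/2}\Phi$.

b) From an orthogonal factorization of $\Phi$, form $P^\perp(\partial_i\Phi)\Phi^+$ for $i=1,\dots,k$.

c) For $i\le j$, form
$$P^\perp\big(\partial_i\partial_j\Phi-\partial_i\Phi\,\Phi^+\partial_j\Phi-\partial_j\Phi\,\Phi^+\partial_i\Phi\big)\Phi^+ .$$

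d) Fit each matrix in (c) by a linear combination of those in (b).

The sum of the squared residuals in (d) is real analytic in $(\alpha,W)$. It therefore vanishes either identically or only on a set of measure zero. In exact arithmetic, one trial thus decides the conditions of Theorem 2.1 or 2.2 with probability one.

When the test is passed, the best fit from $\mathcal M$ requires no descent method. If $r_2$ has a local minimizer in $\Omega$, it has this same optimal residual. For a family (2.1), absorb the weights, project the data of group $j$ on $\mathcal B_j\ominus\mathcal A_j$, and adjoin to $\mathcal A_j$ the leading $q_j-\dim\mathcal A_j$ left singular vectors in that space (cf. [9]). In the holomorphic case we have the following.

**Proposition 5.1.** *Assume the conditions of Theorem 2.2. Let $H'$ be the orthogonal projection of $YY^*$ on the real span of the differences $P(\alpha)-P(\alpha')$. For almost every $\alpha$, the space $\hat L=\lim_{t\to\infty}e^{tH'}L(\alpha)$ belongs to $\mathcal M$ and minimizes the residual over $\mathcal M$.*

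*Proof.* By analyticity, $P(\Omega)$ and $\mathcal M$ have the same affine span. So $f_{H'}$ and $f_{YY^*}$ differ by a constant on $\mathcal M$. By (4.12), $iH'\in\mathfrak m+[\mathfrak m,\mathfrak m]$. Hence $e^{\zeta H'}$ preserves $\mathcal M$ for imaginary $\zeta$, and then for all $\zeta$, because $\mathcal M$ is a closed complex submanifold.

Let $\hat H$ be the derivation induced by $H'$ on $\Lambda^q\mathbb C^m$. If $w$ is a unit Plücker vector of a subspace, then $f_{H'}=w^*\hat Hw$ there. The span of the Plücker vectors of $\mathcal M$ is invariant under $\hat H$. The largest eigenvalue of $\hat H$ on this span is an upper bound for $f_{H'}$ on $\mathcal M$.

Outside a proper analytic subset of $\mathcal M$, the vector $w$ has a nonzero component in the corresponding eigenspace. The direction of $e^{t\hat H}w$ converges to that of this component. The limit lies in $\mathcal M$ and attains the bound. ∎

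The limit can be read from a column echelon form of $\Phi(\alpha)$ in an ordered eigenbasis of $H'$.

## 6. Examples

**P1. Exponential fitting.** Let $\Phi_{ij}=e^{-\alpha_jt_i}$, with $\alpha_1<\dots<\alpha_n$ and $m>n$ distinct real times. By the Chebyshev property of exponentials, $P^\perp\partial\varphi_j/\partial\alpha_j\ne0$ for each column $\varphi_j$. Hence $d=n$, and no nonzero vector is common to all $L(\alpha)$. These spaces span $\mathbb R^m$, and they do not split, since all maximal minors of $\Phi$ are nonzero.

By Theorem 2.1, with $n+1$ data vectors the model is free of spurious minimizers for all data and weights exactly when $m=n+1$. If $m>2n$, Theorem 2.3 shows that one data vector is enough to produce one.

**P2. Symmetric graphs.** Let $\Phi=\begin{bmatrix}I\\G\end{bmatrix}$, where the parameters are the entries of a complex symmetric matrix $G$. The matrix $K=(I+G^*G)^{-1}G^*$ is symmetric, and hence so is $\ddot G-2\dot GK\dot G$. The computation leading to (4.13) shows that (2.3) holds. For order at least two, this family is not of the form (2.1). So Theorem 2.2 admits models other than low-rank approximation.

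**P3. Few data vectors.** Take the same form of $\Phi$, with $G(\alpha)$ a row vector giving a holomorphic immersion whose image is not flat. Then (2.3) fails. With $w=(-G,1)$ we have $r_2=\|wY\|^2/\|w\|^2$.

Let $s\le k$. Through any point where $r_2>0$ there passes a complex curve on which $wY$ is a scalar multiple $c(\alpha)$ of a fixed vector, since this imposes only $s-1$ equations. On that curve $r_2=\text{const}/\|w/c\|^2$, which has no local minimum by the maximum principle. So there are no spurious minimizers.

Theorem 2.2 therefore needs $s\ge k+1$. Its bound on $s$ is exact for $k\le2$, and within a factor $\sqrt2$ of the best possible for all $k$.

**P4. Real models without weights.** Let $G=cR(\alpha)$, where $R(\alpha)$ is the plane rotation through $\alpha$, and $c>0$, $c\neq1$. For $W=I$, the functional $r_2$ is a trigonometric polynomial of degree one, and has no spurious minimizers. Yet
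$$\ddot G-2\dot GK_I\dot G=\frac{c(c^2-1)}{1+c^2}\,R(\alpha)$$
is not a multiple of $\dot G$, so (2.3) fails. The weights cannot be omitted from Theorem 2.1.

We have not classified real models for a single fixed weighting. For them, Lemma 4.2 gives a necessary condition. We have also not classified models with fewer data vectors than our theorems require. Finally, the data which produce spurious minimizers may lie far from the model, so our results are consistent with guarantees for small noise or for restricted classes of data. They show that, under our hypotheses and outside the families found here, a guarantee that local minimizers are global cannot hold without some such restriction.

## REFERENCES

1. Baldi, P., and K. Hornik, "Neural networks and principal component analysis: learning from examples without local minima", Neural Networks 2, pp. 53–58 (1989).
2. Banchoff, T. F., "The spherical two-piece property and tight surfaces in spheres", J. Differential Geom. 4, pp. 193–205 (1970).
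3. Barvinok, A. I., "Problems of distance geometry and convex properties of quadratic maps", Discrete Comput. Geom. 13, pp. 189–202 (1995).
4. Cecil, T. E., and P. J. Ryan, *Tight and Taut Immersions of Manifolds*, Pitman, Boston (1985).
5. Demidenko, E., "Is this the least squares estimate?", Biometrika 87, pp. 437–452 (2000).
6. Dus, M., "Grassmannian geometry and global convergence of variable projection for neural networks", arXiv:2601.22897 (2026).
7. Eckart, C., and G. Young, "The approximation of one matrix by another of lower rank", Psychometrika 1, pp. 211–218 (1936).
8. Fan, K., "On a theorem of Weyl concerning eigenvalues of linear transformations I", Proc. Nat. Acad. Sci. USA 35, pp. 652–655 (1949).
9. Golub, G. H., A. Hoffman, and G. W. Stewart, "A generalization of the Eckart–Young–Mirsky matrix approximation theorem", Linear Algebra Appl. 88/89, pp. 317–327 (1987).
10. Golub, G. H., and R. J. LeVeque, "Extensions and uses of the variable projection algorithm for solving nonlinear least squares problems", Proc. Army Numerical Analysis and Computers Conference (1979).
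11. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Report STAN-CS-72-261, Stanford University (1972).
12. Helgason, S., *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, New York (1978).
13. Ihara, S., "Holomorphic imbeddings of symmetric domains", J. Math. Soc. Japan 19, pp. 261–302 (1967).
14. Kalra, M., M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection", arXiv:2607.09593 (2026).
15. Kuiper, N. H., "Minimal total absolute curvature for immersions", Invent. Math. 10, pp. 209–238 (1970).
16. Michelena, S., M. Ferreira Da Costa, and J. Picheral, "Local geometry of least squares for unmixing signals with parameter-dependent dictionaries", arXiv:2605.00585 (2026).
17. Pataki, G., "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues", Math. Oper. Res. 23, pp. 339–358 (1998).
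18. Pinkall, U., "Curvature properties of taut submanifolds", Geom. Dedicata 20, pp. 79–83 (1986).
19. Ruhe, A., and P.-Å. Wedin, "Algorithms for separable nonlinear least squares problems", SIAM Review 22, pp. 318–337 (1980).
20. Satake, I., "Holomorphic imbeddings of symmetric domains into a Siegel space", Amer. J. Math. 87, pp. 425–461 (1965).

**Key Words:** Variable projection; nonlinear least squares; local minima; projectors; Eckart–Young theorem.
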